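# COMBINATORIAL DUELING BANDITS: THE EXACT EXPONENT OF SATURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *contextual combinatorial dueling bandits (CDB)*, a learner selects two super arms of $k$ arms each and observes $k$ Bradley–Terry–Luce comparisons between them. For $d$-dimensional linear scores, the best known regret bound is $\widetilde O(\frac{d}{\kappa_\mu}\sqrt{Tk})$, where $1/\kappa_\mu$ is exponential in the range of the scores. We determine the correct power of $1/\kappa_\mu$ for every family $\mathcal S$ of feasible super arms. When $\mathcal S$ consists of all $k$-subsets, or of the bases of any matroid, our polynomial-time algorithm *MatCDB* has regret $\widetilde O(d\sqrt{Tk}+dk)$, with only polylogarithmic dependence on $1/\kappa_\mu$ in every term. This rate is minimax optimal for the unconstrained problem. For an arbitrary family, we define an exponent $\gamma(\mathcal S)$ and show that the minimax regret is $\min\{T,\kappa_\mu^{-\gamma(\mathcal S)/2}\sqrt T\}$, up to logarithms and polynomial factors in $d$ and $k$. The exponent is $0$ for matroids and lies in $[\frac12,1-\frac1k]$ for all other families. Thus polynomial dependence on $1/\kappa_\mu$ can be avoided if and only if the super arms are the bases of a matroid.

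## 1 INTRODUCTION

*Combinatorial dueling bandits* model systems that display two slates of items and learn from item-by-item preferences. The problem was introduced in *Combinatorial Dueling Bandits* (Anonymous), which we cite as [CDB]. Its main theorem gives the algorithm LinCDB a regret bound of $\widetilde O(\frac d{\kappa_\mu}\sqrt{Tk})$. Here $\kappa_\mu$ is the smallest slope of the logistic link. If the scores have range $R$, then $1/\kappa_\mu\asymp e^R$, because a comparison between very different arms is *saturated*: its outcome says almost nothing about the size of the difference.

For $k=1$, recent work moves this factor out of the leading term (Di et al., 2025). Zhang et al. (2026) obtain $\widetilde O(d\sqrt{RT}+d^2R^2/\kappa_\mu^2)$, and Ben Yahmed et al. (2026) obtain $\widetilde O(d\sqrt T+d^3/\kappa_\mu)$. These results use the fact that two nearly optimal arms have nearly equal scores. That fact has no analogue for $k\ge2$. Super arms with scores $\{0,R\}$ and $\{R/2,R/2\}$ have equal reward, yet every comparison between them is saturated.

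We show that the structure of the feasible family decides how costly this obstruction is. We propose two algorithms:

1. **MatCDB** handles matroids, which include the setting of [CDB]. Up to logarithms that do not involve $\kappa_\mu$, its regret is
$$d\sqrt{Tk}+R^{3/2}\sqrt{dTk}+Rd^2+R^2dk,\qquad R\le\log(1/\kappa_\mu).$$
No term is exponential in $R$, which also improves on the bounds above for $k=1$.

2. **GenCDB** handles every other family through a linear optimization oracle. Its regret is $\widetilde O(k^2d\,\kappa_\mu^{-\gamma(\mathcal S)/2}\sqrt T)$.

The main technical challenge is that a confidence interval for a large score difference takes exponentially many comparisons to shrink. MatCDB therefore estimates differences accurately only between arms whose scores appear close. For the other pairs it checks only the *order*, using rare random probes. An exchange argument shows that this information suffices on a matroid.

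We complement both algorithms with lower bounds. MatCDB is minimax optimal in $d$, $k$ and $T$ up to logarithms, and the power of $1/\kappa_\mu$ attained by GenCDB is optimal for each individual family.

## 2 PROBLEM SETTING

**Contextual combinatorial dueling bandits.** Let $\mathcal S$ be a known family of $k$-subsets of $[N]$, called *super arms*, such that every arm belongs to some super arm. In round $t$, the learner sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,N}\in\mathcal X\subset\mathbb R^d$, which may depend on the past. It chooses $S_t^1,S_t^2\in\mathcal S$, possibly overlapping, and orders each of them. Arms in the same position form a *duel*. The setting of [CDB] is the *unconstrained* family of all $k$-subsets.

A set is *independent* if it is contained in a super arm. We call $\mathcal S$ a *matroid* if, whenever $I,I'$ are independent and $|I'|=|I|+1$, there is $j\in I'\setminus I$ with $I\cup\{j\}$ independent. Examples are the unconstrained family, slates with category quotas, and spanning trees.

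**Reward function.** Within a round, we write $r_i=r^*(\mathbf x_{t,i})$ for the latent score of arm $i$. The reward of $S$ is $f(S,\mathbf r)=\sum_{i\in S}r_i$.

**Stochastic preference model.** A duel $(i,j)$ returns $y=1$ with probability $\mu(r_i-r_j)$ and $y=0$ otherwise, where $\mu(a)=1/(1+e^{-a})$. The outcomes within a round are conditionally independent.

**Assumption 1.** *The score is $r^*(\mathbf x)=\theta_*^\top\mathbf x$. For known $B,D>0$ and $R\ge1$, and all $\mathbf x,\mathbf x'\in\mathcal X$,*
$$\|\theta_*\|_2\le B,\qquad\|\mathbf x-\mathbf x'\|_2\le D,\qquad|r^*(\mathbf x)-r^*(\mathbf x')|\le R.$$

We set $\kappa_\mu=\dot\mu(R)\in[e^{-R}/4,e^{-R}]$. The norm bound $B$, which is not listed for LinCDB, enters our linear bounds only through a logarithm. If $\mathcal X$ is known, it is no additional assumption: putting the convex hull of $\mathcal X-\mathcal X$ in John position gives $B=R$ and $D=\sqrt d$.

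**Performance measure.** With $S_t^*$ an optimal super arm in round $t$, the average regret is
$$Reg_T=\sum_{t=1}^Treg_t,\qquad reg_t=f(S_t^*,\mathbf r)-\tfrac12\big(f(S_t^1,\mathbf r)+f(S_t^2,\mathbf r)\big).$$
The minimax regret $Reg_T^*(\mathcal S)$ is the smallest worst-case value of $\mathbb E[Reg_T]$ over instances satisfying Assumption 1 with $D=\sqrt d$ and $B=R\sqrt d$.

The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ hides powers of logarithms of $T,k,d,BD,1/\delta$ and $1/\kappa_\mu$.

## 3 MATROID COMBINATORIAL DUELING BANDITS

### 3.1 SCORE ESTIMATION

Both algorithms use a weighted online Newton estimator. Fix $\delta\in(0,1)$ and set
$$\lambda=B^{-2},\qquad\Gamma=d\log(1+TkB^2D^2)+\log(4/\delta),\qquad\beta^2=\lambda B^2+\Gamma.$$
The estimator stores $(\theta,V)$, initially $(0,\lambda\mathbf I)$. Before seeing a round's outcomes, the learner designates a *list* of that round's duels to learn from. The remaining outcomes are ignored.

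---
**Algorithm 1** Score estimation in round $t$

*Before the super arms are chosen:*

1. Project $\theta$, in the norm $\|\cdot\|_V$, onto $\{\theta':|\theta'^\top(\mathbf x_{t,i}-\mathbf x_{t,j})|\le R\text{ for all }i,j\}$.
2. Fix for this round $V_0=V$, the estimates $\hat r_i=\theta^\top\mathbf x_{t,i}$, and the *widths* $w(i,j)=\beta\|\mathbf x_{t,i}-\mathbf x_{t,j}\|_{V_0^{-1}}$.

*After the feedback, for each listed duel $(i,j)$ with outcome $y$, in decreasing order of width:*

3. If $\log(\det V/\det V_0)>1/(40R)$, end the round.
4. Set $\mathbf z=\mathbf x_{t,i}-\mathbf x_{t,j}$, $\ \xi=\mu(\theta^\top\mathbf z)-y$ and $\omega=1/(8+4\min\{w(i,j),3R\})$.
5. Update $V\leftarrow V+\omega^2|\xi|\mathbf z\mathbf z^\top$, and then $\theta\leftarrow\theta-\omega\xi V^{-1}\mathbf z$.

---

In both algorithms, an independent coin makes each round a *probe round* with probability $p\le1/3$. A probe round lists at most one duel.

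### 3.2 THE MATCDB ALGORITHM

Let $\hat S$ maximize $f(\cdot,\hat{\mathbf r})$ over $\mathcal S$. Call a pair $(i,j)$ *close* if $|\hat r_i-\hat r_j|\le9$, and *reliable* if it is close and $w(i,j)\le1$. MatCDB prepares three kinds of duels.

**Optimistic duels.** Define
$$\mathrm{value}(i,j)=\begin{cases}\hat r_j-\hat r_i+w(i,j)&\text{if }(i,j)\text{ is reliable},\\-R&\text{otherwise}.\end{cases}$$
Let $\pi$ maximize $\sum_{i\in\hat S}\mathrm{value}(i,\pi(i))$ over all bijections from $\hat S$ to a super arm. This is the matching step of LinCDB, with a penalty on unreliable pairs.

**Linking duels.** Greedily build a maximal sequence $(a_1,a_1'),\dots,(a_{n_t},a'_{n_t})$ of close pairs of width greater than $1$, subject to $A=\{a_l\}_l$ and $A'=\{a_l'\}_l$ both being independent sets of size $n_t$. Call an arm $i\notin A\cup A'$ *clean* if $A\cup\{i\}$ and $A'\cup\{i\}$ are both independent.

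**Probe duels.** Scan the clean arms in decreasing order of $\hat r$. Keep the first, and then keep each arm whose estimate is at least $1$ below that of the last kept arm. Consecutive kept arms form the *probe pairs*. There are at most $R$ such pairs.

To *complete* an independent set, add arms of $\hat S$ until it becomes a super arm. The matroid property makes this possible.

---
**Algorithm 2** Matroid Combinatorial Dueling Bandits (MatCDB)

Set $p=\min\{1/3,\beta\sqrt{kR/T}\}$. In each round, run Algorithm 1 with one of the following choices.

1. With probability $(1-p)/2$, play the duels $(i,\pi(i))$ for $i\in\hat S$, and list the reliable ones.
2. With probability $(1-p)/2$, play completions of $A$ and $A'$ with each $a_l$ facing $a_l'$, and list these $n_t$ duels.
3. With probability $p$, draw a probe pair $(u,v)$ uniformly. Play completions of $\{u\}$ and $\{v\}$ with $u$ facing $v$, and list this duel. If there is no probe pair, play $\hat S$ twice and list nothing.

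---

Given an independence oracle, each round takes polynomial time. The projection is a convex quadratic program. Finding $\pi$ is a weighted matroid intersection problem on $\hat S\times[N]$ (Frank, 1981), which the Hungarian algorithm solves in the unconstrained case.

### 3.3 REGRET ANALYSIS

Let $\mathbb E_t$ denote expectation given the past and the contexts of round $t$. Define
$$J(i,j)=\big(\mu(\hat r_i-\hat r_j)-\mu(r_i-r_j)\big)\big((\hat r_i-\hat r_j)-(r_i-r_j)\big)\ge0.$$
Let $J_t=J(u,v)$ if round $t$ is a probe round that lists $(u,v)$, and $J_t=0$ otherwise. For a fixed $L\ge0$, define
$$P_t=\min\Big\{\frac1R,\ \frac{e^{-L}}{\beta^2}\sum\min\{1,w(i,j)^2\}\Big\},$$
where the sum runs over the listed duels with $|\hat r_i-\hat r_j|\le L$.

**Lemma 1.** *With probability at least $1-\delta$, all of the following hold:*

- *(a) $|(\hat r_i-\hat r_j)-(r_i-r_j)|\le w(i,j)$ in every round, for all $i,j$;*
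- *(b) $\sum_t\mathbb E_tP_t\le C\Gamma$;*
- *(c) $\sum_t\mathbb E_tJ_t\le CR\beta^2$;*
- *(d) there are at most $2pT+\Gamma$ probe rounds.*

**Theorem 1** (MatCDB). *Let $\mathcal S$ be a matroid. Under Assumption 1, with probability at least $1-\delta$,*
$$Reg_T\le C\Big(\beta\sqrt{Tk(\Gamma+R^3)}+R\beta^2(\Gamma+Rk)\Big).$$
*In particular, $Reg_T=\widetilde O(d\sqrt{Tk}+dk)$ for every $T$.*

**Theorem 2** (Lower bound). *For the unconstrained family with $N\ge k2^d$,*
$$Reg_T^*(\mathcal S)\ge c\min\{Tk,\ d\sqrt{Tk}+dk\}.$$

For $T\ge k$, Theorem 1 improves the bound for LinCDB by the whole factor $1/\kappa_\mu$, up to logarithms. For smaller $T$, Theorem 2 shows that a term linear in $k$ is necessary, although the bound stated in [CDB] omits it. The resulting rate equals the minimax rate under numerical semi-bandit feedback (Takemura et al., 2021).

The proofs are in Appendix B. Appendix D extends Theorem 1 to neural features.

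## 4 GENERAL COMBINATORIAL DUELING BANDITS

### 4.1 THE SATURATION EXPONENT

Suppose the scores split into a high group and a low group. If two tied optimal super arms contain different numbers of high arms, the learner has to measure the distance between the groups. It can do so only through saturated duels. The following quantity is the largest relative distance at which this can happen.

**Definition 1.** *The saturation exponent $\gamma(\mathcal S)$ is the largest $g\ge0$ for which there exist $\rho\in[0,1]^N$, $H\subset[N]$ and two maximizers $S,S'\in\mathcal S$ of $f(\cdot,\rho)$ such that*
$$|S\cap H|\ne|S'\cap H|\qquad\text{and}\qquad\rho_i-\rho_j\ge g\quad\text{for all }i\in H,\ j\notin H.$$
*If $|\mathcal S|=1$, we set $\gamma(\mathcal S)=0$.*

The maximum exists by compactness. The exponent depends only on the family, and it never lies strictly between $0$ and $1/2$.

**Lemma 2.** *If $\mathcal S$ is a matroid, then $\gamma(\mathcal S)=0$. Otherwise $\frac12\le\gamma(\mathcal S)\le1-\frac1k$. For the perfect matchings of the complete bipartite graph $K_{k,k}$, $\gamma(\mathcal S)=1-\frac1k$.*

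### 4.2 THE GENCDB ALGORITHM

GenCDB receives a number $\gamma\in[\frac12,1]$ with $\gamma\ge\gamma(\mathcal S)$. A pair is now called *close* if $|\hat r_i-\hat r_j|\le\gamma R+4$. The estimates have range at most $R$. Hence, when the arms are sorted by $\hat r$, at most one consecutive pair is not close. If such a pair exists, it is the *probe pair* $(u,v)$, written with $\hat r_u>\hat r_v$.

---
**Algorithm 3** General Combinatorial Dueling Bandits (GenCDB)

Set $p=\min\{1/3,\beta\sqrt{Re^{\gamma R}/T}\}$. In each round, run Algorithm 1 with the following choice.

1. Let $\hat S$ maximize $f(\cdot,\hat{\mathbf r})$. Let $S_i$ be a maximizer among super arms containing $i$, with $S_i=\hat S$ for $i\in\hat S$. Set $\Delta_i=f(\hat S,\hat{\mathbf r})-f(S_i,\hat{\mathbf r})$.
2. Call a close pair $(i,j)$ *eligible* if $\min\{1,\max\{\Delta_i,\Delta_j\}\}\le3k\,w(i,j)$. Let $(i_t,j_t)$ be a widest eligible pair, and let $w_t$ be its width.
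3. With probability $1-p$, play $S_{i_t}$ and $S_{j_t}$ with $i_t$ facing $j_t$, and list this duel.
4. Otherwise, do the same with the probe pair. If there is none, play $\hat S$ twice and list nothing.

---

An eligible pair always exists, namely $(i,i)$ for $i\in\hat S$. Each round uses at most $N+1$ linear optimizations over $\mathcal S$.

### 4.3 REGRET ANALYSIS

**Theorem 3** (GenCDB). *Under Assumption 1, with probability at least $1-\delta$,*
$$Reg_T\le CkR\beta\big(k\sqrt\Gamma+\sqrt R\big)\sqrt{Te^{\gamma R}}=\widetilde O\big(k^2d\,\kappa_\mu^{-\gamma/2}\sqrt T\big).$$

**Theorem 4** (Lower bound for every family). *If $|\mathcal S|\ge2$ and $T\ge d\ge2$, then*
$$Reg_T^*(\mathcal S)\ge c\min\Big\{T,\ \kappa_\mu^{-\gamma(\mathcal S)/2}\sqrt{dT/k}\Big\}.$$

Take $\delta=1/(2T)$ in Theorems 1 and 3, and combine them with Lemma 2, Theorem 4 and the trivial bound $Reg_T\le kRT$. For every fixed $d\ge2$ and every family with $|\mathcal S|\ge2$, we obtain
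$$Reg_T^*(\mathcal S)=\widetilde\Theta\Big(\min\big\{T,\ \kappa_\mu^{-\gamma(\mathcal S)/2}\sqrt T\big\}\Big),$$
uniformly over $T\ge d$ and $R\ge1$.

At long horizons, every non-matroid therefore pays a factor of at least $\kappa_\mu^{-1/4}$ in the leading term. Assigning $k$ items to $k$ positions, with one score per item–position pair, costs $\kappa_\mu^{-(k-1)/(2k)}$, and no family has a larger exponent. The proofs are in Appendix C.

## 5 CONCLUSION

The minimax regret of unconstrained linear CDB is $\widetilde\Theta(\min\{Tk,d\sqrt{Tk}+dk\})$, and the upper bound holds on every matroid. All other families pay a power of $1/\kappa_\mu$, which Definition 1 identifies exactly.

Our results concern the logistic link and additive rewards, and our lower bounds concern average regret. We have not determined the optimal powers of $\log(1/\kappa_\mu)$, or the optimal dependence on $d$ and $k$ for non-matroids.

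## REFERENCES

- Anonymous. Combinatorial dueling bandits. Manuscript. [CDB]
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- V. Bengs, A. Saha, E. Hüllermeier. Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*, 2022.
- M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- W. Chen, Y. Du, L. Huang, H. Zhao. Combinatorial pure exploration for dueling bandits. *ICML*, 2020.
- Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. *ICML*, 2025.
- J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1971.
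- L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.
- A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 1981.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.
- A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.
- A. Saha, A. Gopalan. Combinatorial bandits with relative feedback. *NeurIPS*, 2019.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.
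- T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
- C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.
- L. Zhang, T. Yang, R. Jin, Y. Xiao, Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. *ICML*, 2016.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## A RELATED WORK

**Stochastic Combinatorial Bandits.** Kveton et al. (2014) introduced matroid bandits with numerical feedback. Takemura et al. (2021) established the rate $d\sqrt{Tk}+dk$ for linear semi-bandits under arbitrary constraints, so numerical feedback shows no dichotomy of the kind found here. Theorem 2 adapts their two hard instances to duels. Like them, we treat arms with large widths separately. Saha & Gopalan (2019) study relative feedback within one subset, and Chen et al. (2020) identify Borda and Condorcet matchings from duels. Lemma 2 is a quantitative relative of the characterization of matroids by the greedy algorithm (Edmonds, 1971).

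**Contextual Dueling Bandits.** The bounds of Saha (2021) and Bengs et al. (2022) scale with $1/\kappa_\mu$. The improvements discussed in Section 1 concern $k=1$. Chen et al. (2025) avoid exponential scaling for a different, preference-based objective. Pairing a greedy choice with an optimistic opponent goes back at least to Bengs et al. (2022), and its matching formulation is due to [CDB]. Our probes follow the idea of apple tasting (Helmbold et al., 2000). The path argument in Lemma 7 is inspired by local observability in partial monitoring (Bartók et al., 2014).

**Online Estimation.** Algorithm 1 builds on the online Newton step (Hazan et al., 2007) and its use for confidence sets (Zhang et al., 2016; Faury et al., 2022). Weighting observations by their uncertainty appears in He et al. (2022) and Di et al. (2025). Absorbing a second-order term through a Bernstein condition is familiar from van Erven & Koolen (2016).

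## B THEORETICAL ANALYSIS OF MATCDB

### B.1 PROOF OF LEMMA 1

A *step* is one execution of lines 4–5 of Algorithm 1. Write $(\theta,V)$ and $(\theta^+,V^+)$ for the states before and after a step, and set $\nu=\omega^2|\xi|\|\mathbf z\|_{V^{-1}}^2$. Then
$$\frac{\det V^+}{\det V}=1+\nu,\qquad(V^+)^{-1}\mathbf z=\frac{V^{-1}\mathbf z}{1+\nu},\qquad\frac\nu{1+\nu}\le\log(1+\nu),\qquad\omega\ge\frac1{20R}.\tag{1}$$
Let $G_t$ be the increase of $\log\det V$ in round $t$. Since $V\preceq(\lambda+TkD^2)\mathbf I$ at all times,
$$\sum_tG_t+\log(4/\delta)\le\Gamma.\tag{2}$$

**Lemma 3.** *At every step, $|\theta^\top\mathbf z-(\hat r_i-\hat r_j)|\le1$. Moreover, $\min\{1,G_t\}\ge cP_t$.*

*Proof.* Before any step, line 3 ensures that the eigenvalues of $V_0^{-1/2}VV_0^{-1/2}$ have product at most $2$. They are all at least $1$, so $V_0\preceq V\preceq2V_0$.

Consider a step with vector $\mathbf z'$, and an earlier step of the same round with data $(\mathbf z,\omega,\xi,\nu,V)$. The processing order gives
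$$\|\mathbf z'\|_{V^{-1}}\le\|\mathbf z'\|_{V_0^{-1}}\le\|\mathbf z\|_{V_0^{-1}}\le\sqrt2\|\mathbf z\|_{V^{-1}}.$$
By (1), the earlier step changes $\theta^\top\mathbf z'$ in absolute value by
$$\frac{\omega|\xi|\,|\mathbf z'^\top V^{-1}\mathbf z|}{1+\nu}\le\frac{\sqrt2}{\omega}\cdot\frac{\nu}{1+\nu}\le40R\log(1+\nu).$$
By line 3, these changes sum to at most $1$. This proves the first claim.

If line 3 ends the round, then $G_t>1/(40R)\ge P_t/40$. Otherwise every listed duel is processed. For a duel with $|\hat r_i-\hat r_j|\le L$ and width $w$, the first claim gives $|\xi|\ge\mu(-L-1)\ge e^{-L-1}/2$. Also $\omega w\ge\min\{1,w\}/12$ and $\|\mathbf z\|_{V^{-1}}^2\ge w^2/(2\beta^2)$. Hence $\nu\ge ce^{-L}\beta^{-2}\min\{1,w^2\}$. The second claim follows from $G_t=\sum\log(1+\nu)\ge\frac12\min\{1,\sum\nu\}$ and $P_t\le1$. $\square$

*Proof of Lemma 1.* Reveal the listed outcomes one at a time, in processing order. For a given step, put
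$$a=\theta_*^\top\mathbf z,\quad a'=\theta^\top\mathbf z,\quad\varepsilon=a'-a,\quad J=(\mu(a')-\mu(a))\varepsilon,\quad\Phi=\|\theta-\theta_*\|_V^2.$$
Expanding the update and using (1) and $|\xi|\le1$ gives
$$\Phi^+=\Phi+X+\omega^2\xi^2\|\mathbf z\|^2_{(V^+)^{-1}}\le\Phi+X+\log(1+\nu),\qquad X=\omega^2|\xi|\varepsilon^2-2\omega\xi\varepsilon.\tag{3}$$
Projections do not increase $\Phi$, because the convex set in line 1 contains $\theta_*$.

Now take expectations over the outcome of this step. Clearly $\mathbb E[\xi\varepsilon]=J$. Let $q_0=\mu(a')(1-\mu(a))$ and $q_1=\mu(a)(1-\mu(a'))$. Then $\mathbb E|\xi|=q_0+q_1$, while $q_0-q_1=\mu(a')-\mu(a)$ and $q_0/q_1=e^\varepsilon$. Therefore
$$\varepsilon^2\,\mathbb E|\xi|=J\,\varepsilon\coth(\varepsilon/2)\le(2+|\varepsilon|)J,\tag{4}$$
where the case $\varepsilon=0$ is read by continuity.

Call the step *regular* if $\omega(2+|\varepsilon|)\le1/4$. Regularity is determined before the outcome is revealed. At a regular step, $|X|\le\frac94\omega|\xi\varepsilon|\le1$, and (4) gives
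$$\mathbb EX\le-\tfrac74\omega J,\qquad\mathbb EX^2\le\tfrac{81}{64}\omega J.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(X+\omega J/3)\le1$. By Ville's inequality, with probability at least $1-\delta/4$, all partial sums of $X+\omega J/3$ over regular steps are at most $\log(4/\delta)$.

On this event, suppose that all steps so far were regular. Then (2) and (3) give
$$\Phi+\tfrac13\sum_{\text{steps so far}}\omega J\le\lambda B^2+\Gamma=\beta^2.\tag{5}$$
At the next step, (5) implies $|\varepsilon|\le\beta\|\mathbf z\|_{V^{-1}}\le w(i,j)$. Lemma 3 and the projection imply $|\varepsilon|\le2R+1\le3R$. By the choice of $\omega$, that step is regular as well. By induction, (5) holds at all times, and (a) follows from the Cauchy–Schwarz inequality.

For adapted variables $Y_t\in[0,1]$, we have $\mathbb E_te^{-Y_t}\le\exp(-\mathbb E_tY_t/2)$. Markov's inequality then gives, with probability at least $1-\delta/4$,
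$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+2\log(4/\delta).$$
Taking $Y_t=\min\{1,G_t\}$ proves (b), by (2) and Lemma 3. For (c), take $Y_t=J_t/(20R)$. A probe duel is the first step of its round, so that step has $J=J_t$. Thus (1) and (5) give $\sum_tY_t\le3\beta^2$.

Finally, the number $Z$ of probe rounds satisfies $\mathbb Ee^Z\le e^{2pT}$, so (d) fails with probability at most $\delta/4$. A union bound over the four events completes the proof. $\square$

### B.2 PROOF OF THEOREM 1

We first record a consequence of the standard parametric exchange argument. It uses the textbook fact that a suboptimal base of a matroid can be improved by swapping one element.

**Lemma 4.** *Let $\mathcal S$ be a matroid, and let $\hat S$ be optimal for $\hat{\mathbf r}$. There exist a super arm $S^*$ that is optimal for $\mathbf r$ and a bijection $\pi^*:\hat S\to S^*$ with $\hat r_{\pi^*(i)}\le\hat r_i$ and $r_{\pi^*(i)}\ge r_i$ for all $i\in\hat S$.*

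*Proof.* Call a super arm *reachable* if some bijection from $\hat S$ to it satisfies both inequalities. Put $\rho^s=(1-s)\hat{\mathbf r}+s\mathbf r$. The set of $s\in[0,1]$ for which a reachable super arm is $\rho^s$-optimal is closed and contains $0$. Let $s$ be its maximum. Among the reachable $\rho^s$-optimal super arms, let $S$ maximize $f(\cdot,\mathbf r)$.

Suppose $s<1$. Then $S$ is suboptimal for every $s'\in(s,1]$. There are finitely many swaps, so one feasible swap of $i\in S$ for $j\notin S$ improves $S$ for values $s'$ arbitrarily near $s$. The affine function $s'\mapsto\rho_j^{s'}-\rho_i^{s'}$ is nonpositive at $s$, so it vanishes there and is strictly increasing. Hence $\hat r_j\le\hat r_i$ and $r_j>r_i$. The swapped super arm is reachable and $\rho^s$-optimal, and it has larger true reward. This contradiction shows that $s=1$. $\square$

Let $b_t$ be the total width of the reliable pairs $(i,\pi(i))$. Let $Q_t$ be the sum of $J(u,v)$ over all probe pairs. The quantities $b_t,n_t,Q_t$ are determined before the random choice in round $t$, and $b_t,n_t\le k$.

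**Lemma 5.** *If Lemma 1(a) holds, then*
$$reg_t\le3b_t+9Rn_t+CkQ_t+R\cdot\mathbb 1\{t\text{ is a probe round}\}.$$

*Proof.* By maximality of the linking sequence, every close pair of clean arms is reliable. An arm that is not clean lies in the span of $A$ or of $A'$, and each span has rank $n_t$. So every super arm contains at most $2n_t$ arms that are not clean.

*Step 1: order errors are visible to probes.* Let $c_0=\min_{1\le s\le8}(\mu(s)-\mu(s/2))>0$. For $a'\ge1$ and any real $a$,
$$(\mu(a')-\mu(a))(a'-a)\ge c_0\big(\tfrac12\min\{a',8\}-a\big).\tag{6}$$
Indeed, the left side is nonnegative. If the right side is positive, then the first factor on the left is at least $c_0$, and the second is at least the bracket on the right.

Every clean arm $i$ has a kept arm $v(i)$ with $0\le\hat r_{v(i)}-\hat r_i<1$. This pair is reliable, so $-1\le r_{v(i)}-r_i\le2$. Suppose that clean arms $i,j$ satisfy $\hat r_i-\hat r_j>9$ and $r_j\ge r_i$. Then
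$$\hat r_{v(i)}-\hat r_{v(j)}>8,\qquad r_{v(i)}-r_{v(j)}\le3-(r_j-r_i).$$
Sum (6) over the probe pairs between $v(i)$ and $v(j)$, with $a'$ the estimated difference and $a$ the true difference. The terms $\min\{a',8\}$ sum to at least $8$, and the terms $a$ telescope. Hence
$$Q_t\ge c_0(1+r_j-r_i).\tag{7}$$

*Step 2: the greedy super arm.* Take $\pi^*$ from Lemma 4. The suboptimality of $\hat S$ is $\sum_{i\in\hat S}(r_{\pi^*(i)}-r_i)$. Call a pair $(i,\pi^*(i))$ clean if both of its arms are clean. At most $4n_t$ of these pairs are not clean.

Suppose first that some clean pair is not close. By (7), $Q_t\ge c_0$, and each clean pair that is not close contributes at most $Q_t/c_0$. A close clean pair contributes at most its width, which is at most $1\le Q_t/c_0$. The suboptimality is therefore at most $kQ_t/c_0+4Rn_t$.

Suppose instead that all clean pairs are close, and hence reliable. A reliable pair contributes at most its value. Any other pair contributes at most its value plus $2R$. So the suboptimality is at most $M+8Rn_t$, where $M=\sum_i\mathrm{value}(i,\pi(i))$. Since $-R\le\hat r_j-\hat r_i$ for all $i,j$,
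$$M\le f(\pi(\hat S),\hat{\mathbf r})-f(\hat S,\hat{\mathbf r})+b_t\le b_t.$$
In both cases, the suboptimality of $\hat S$ is at most $b_t+8Rn_t+kQ_t/c_0$.

*Step 3: the played super arms.* The identity bijection shows that $M\ge0$. Reliable pairs satisfy $r_j-r_i\ge\mathrm{value}(i,j)-2w(i,j)$, and all other pairs satisfy $r_j-r_i\ge\mathrm{value}(i,j)$. Thus $f(\pi(\hat S),\mathbf r)\ge f(\hat S,\mathbf r)-2b_t$.

A completion of an $n$-element set contains at most $n$ arms outside $\hat S$, so its reward is at least $f(\hat S,\mathbf r)-Rn$. Apply this with $n=n_t$ for linking duels and $n=1$ for probes, and add the bound from Step 2. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 1 with $L=9$. The first two choices in Algorithm 2 each have probability at least $1/3$. The squared widths of the listed optimistic duels sum to at least $b_t^2/k$. Lemma 1(b) therefore yields
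$$\sum_t\min\Big\{\frac1R,\frac{b_t^2}{k\beta^2}\Big\}+\sum_t\min\Big\{\frac1R,\frac{n_t}{\beta^2}\Big\}\le C\Gamma.$$
In each sum, the minimum equals $1/R$ in at most $CR\Gamma$ rounds. In those rounds we use $b_t,n_t\le k$. Applying Cauchy–Schwarz to the remaining terms of the first sum, we obtain
$$\sum_tb_t\le C(\beta\sqrt{Tk\Gamma}+kR\Gamma),\qquad\sum_tn_t\le C(\beta^2\Gamma+kR\Gamma).$$
There are at most $R$ probe pairs, so $\mathbb E_tJ_t\ge pQ_t/R$. Lemma 1(c) gives $\sum_tQ_t\le CR^2\beta^2/p$. By Lemma 5 and Lemma 1(d),
$$Reg_T\le C\Big(\beta\sqrt{Tk\Gamma}+R\beta^2\Gamma+kR^2\Gamma+\frac{kR^2\beta^2}p+pRT\Big).$$
With our choice of $p$, the last two terms sum to at most $3kR^2\beta^2+2R^{3/2}\beta\sqrt{Tk}$. Since $\Gamma\le\beta^2$, the first claim follows.

We also have $Reg_T\le RkT$. The term $R\beta^2\Gamma$ may therefore be replaced by $R\min\{\beta^2\Gamma,kT\}\le R\beta\sqrt{Tk\Gamma}$. As $\beta^2\le2\Gamma=\widetilde O(d)$ and $R\le\log(1/\kappa_\mu)$, this proves the second claim. $\square$

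### B.3 PROOF OF THEOREM 2

We use two standard facts. First, Taylor's theorem for $\log(1+e^a)$ gives
$$\mathrm{KL}\big(\mathrm{Ber}(\mu(a)),\mathrm{Ber}(\mu(a'))\big)\le\tfrac12(a-a')^2\max_{s\text{ between }a,a'}\dot\mu(s).\tag{8}$$
Second, suppose two laws of the interaction have divergence at most $1/2$, so that their total variation distance is at most $1/2$ by Pinsker's inequality. If nonnegative functions $Z_+,Z_-$ of the interaction satisfy $Z_++Z_-\ge z$, then
$$\tfrac12(\mathbb E_+Z_++\mathbb E_-Z_-)\ge z/4.\tag{9}$$

For the first instance, let each point of $\{0,1\}^d$ be the context of at least $k$ arms, with no other contexts. Draw $\theta_*$ uniformly from $\{\pm\eta\}^d$, where $\eta=\min\{1/d,1/\sqrt{Tk}\}$. Assumption 1 holds. Each of the $2Tk$ played contexts contributes $\eta/2$ to the regret for every coordinate in which it differs from the optimal context.

By (8) and the chain rule, flipping one coordinate of $\theta_*$ gives divergence at most $Tk\eta^2/2\le1/2$. The regrets due to that coordinate under its two signs sum to $\eta Tk$. By (9), the expected regret is at least $d\eta Tk/4=\frac14\min\{Tk,d\sqrt{Tk}\}$.

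For the second instance, draw $\theta_*$ uniformly from $\{\pm R/2\}^d$. In round $t\le\min\{d,T\}$, give $k$ arms the context $\mathbf e_t$. All other contexts are $0$. The sign of the $t$-th coordinate is independent of the past, so the expected regret in that round is $kR/4$. The total is at least $\frac k4\min\{d,T\}$. The larger of the two bounds proves the theorem. $\square$

## C THEORETICAL ANALYSIS OF GENCDB

### C.1 PROOF OF LEMMA 2

*Matroids.* Suppose the scores in $H$ strictly exceed all others, and let $S$ be optimal. If $S\cap H$ were not a largest independent subset of $H$, we could add an arm of $H$ to it and extend the result by arms of $S$. This would replace an arm outside $H$ by an arm in $H$ and increase the reward. So all optimal super arms contain the same number of arms of $H$, and $\gamma(\mathcal S)=0$.

*Non-matroids.* There are independent sets $I,I'$ with $|I'|=|I|+1$ such that no arm of $I'\setminus I$ can be added to $I$. Choose such a pair with $q=|I\setminus I'|$ minimal. Then $q\ge1$ and $|I'\setminus I|=q+1$. Put $H=I\cup I'$. Let $\rho$ equal $1$ on $I$, $q/(q+1)$ on $I'\setminus I$, and $0$ elsewhere. Both $I$ and $I'$ have weight $|I|$.

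We claim that no independent $K\subset H$ has larger weight. This is clear if $|K|\le|I|$. Otherwise, take a subset of $K$ of size $|I|+1$ that contains $K\cap I$. It forms a violating pair with $I$, so $|I\setminus K|\ge q$ by minimality. The weight of $K$ is then at most $|I|-q+(q+1)\frac q{q+1}=|I|$.

Hence any super arms $S\supset I$ and $S'\supset I'$ are optimal. We have $S\cap H=I$ and $|S'\cap H|>|I|$. Therefore $\gamma(\mathcal S)\ge q/(q+1)\ge1/2$.

*Upper bound.* In Definition 1, assume $|S\cap H|>|S'\cap H|$. The scores in $H$ lie in an interval of length $1-g$, and so do the scores outside $H$. Pair $S$ with $S'$ so that every arm of $S'\cap H$ faces an arm of $S\cap H$. At least one pair has score difference at least $g$, and every pair has difference at least $-(1-g)$. The differences sum to zero, so $g\le(k-1)(1-g)$, that is, $g\le1-1/k$.

*Perfect matchings.* The case $k=1$ is trivial. For $k\ge2$, let $H$ be the $2k-1$ edges of a Hamiltonian path of $K_{k,k}$. Give its $k$ odd edges weight $1-1/k$, its $k-1$ even edges weight $1$, and all other edges weight $0$. The odd edges form the only perfect matching inside $H$, and it has weight $k-1$. Every other perfect matching has at most $k-1$ edges in $H$, and so has weight at most $k-1$. Equality holds for the even edges together with the edge joining the ends of the path. Thus $\gamma(\mathcal S)\ge1-1/k$. $\square$

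### C.2 PROOF OF THEOREM 3

**Lemma 6.** *Let $\rho\in\mathbb R^N$ have range at most $R'>0$, and let $S,S'\subset U$ both maximize $f(\cdot,\rho)$ over $\mathcal S$. If $H\subset U$ satisfies $\rho_i-\rho_j>\gamma R'$ for all $i\in H$ and $j\in U\setminus H$, then $|S\cap H|=|S'\cap H|$.*

*Proof.* We may assume that $H$ and $U\setminus H$ are nonempty. Lower every score outside $U$ to $\min_i\rho_i$. Both super arms remain optimal, and $H$ now exceeds all other arms by more than $\gamma R'$. Shift the scores and divide by $R'$ so that they lie in $[0,1]$. Unequal counts would then contradict $\gamma\ge\gamma(\mathcal S)$. $\square$

Call a round *deceptive* if its probe pair $(u,v)$ exists and $r_u-r_v<\gamma R+3$.

**Lemma 7.** *Suppose Lemma 1(a) holds. If round $t$ is neither deceptive nor a probe round, and $3kw_t<1$, then $reg_t\le9kw_t$.*

*Proof.* Put $L=\gamma R+4$. For $U\subset[N]$, consider the graph on $U$ whose edges are the close pairs, and let $W(U)$ be the largest width of a close pair in $U$. Since $2L>R$, among any three arms some two are close. The graph therefore has at most two components, each of diameter at most $3$. If there are two, the estimates in one exceed those in the other by more than $L$.

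Suppose $S,S'\subset U$ contain equally many arms of each component. Pair their arms within components, and apply Lemma 1(a) along paths of length at most $3$. This gives
$$\big|f(S,\mathbf r)-f(S',\mathbf r)-f(S,\hat{\mathbf r})+f(S',\hat{\mathbf r})\big|\le3kW(U).\tag{10}$$

*Step 1: large estimated gaps are real.* Every close pair has width below $1/(3k)$, since otherwise it would be eligible and wider than $w_t$. Within a component of the graph on $[N]$, estimated differences are therefore accurate to within $1$.

Let $\hat r_i-\hat r_j>L$. If $i,j$ lie in the same component of $[N]$, then $r_i-r_j>L-1$. Otherwise $u$ is a lowest arm of the upper component and $v$ is a highest arm of the lower one. Then $r_i-r_j\ge(r_u-1)-(r_v+1)\ge\gamma R+1$. In both cases $r_i-r_j>\gamma R$.

*Step 2: the greedy super arm.* Let $\tau=f(\hat S,\hat{\mathbf r})-f(S_t^*,\hat{\mathbf r})$ and $U=\{i:\Delta_i\le\tau\}$. Put $\rho^s=(1-s)\hat{\mathbf r}+s\mathbf r$, which has range at most $R$. For $s<1$, every $\rho^s$-optimal $S$ satisfies
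$$(1-s)\big(f(S,\hat{\mathbf r})-f(S_t^*,\hat{\mathbf r})\big)\ge s\big(f(S_t^*,\mathbf r)-f(S,\mathbf r)\big)\ge0,$$
so $S\subset U$. Also $S_t^*\subset U$. Thus $U$ contains an optimal super arm for every $s\in[0,1]$.

Suppose $U$ has two components, and let $H$ be the upper one. By Step 1, every $\rho^s$ separates $H$ from $U\setminus H$ by more than $\gamma R$. By Lemma 6, all $\rho^s$-optimal super arms inside $U$ contain the same number $h(s)$ of arms of $H$. Each level set of $h$ is a finite union of closed sets, and these finitely many level sets partition $[0,1]$. Hence $h$ is constant.

Whether $U$ has one component or two, (10) now applies to $S_t^*$ and $\hat S$:
$$f(S_t^*,\mathbf r)-f(\hat S,\mathbf r)+\tau\le3kW(U).$$
In particular $\tau\le3kW(U)$, so a widest close pair in $U$ is eligible. Therefore $W(U)\le w_t$, and the suboptimality of $\hat S$ is at most $3kw_t$.

*Step 3: the played super arms.* Let $i\in\{i_t,j_t\}$. We may assume $i\notin\hat S$, since otherwise $S_i=\hat S$. Eligibility and $3kw_t<1$ give $\Delta_i\le3kw_t<1$.

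Raise $\hat r_i$ by $\Delta_i$. The new vector has range at most $R+1$, and both $\hat S$ and $S_i$ are optimal for it. If $U'=\hat S\cup S_i$ has two components, they remain separated by more than $L-1>\gamma(R+1)$. By Lemma 6, (10) applies to $\hat S$ and $S_i$ on $U'$.

Every $j\in U'$ has $\Delta_j\le\Delta_i\le3kw_t$. A close pair in $U'$ wider than $w_t$ would thus be eligible, so $W(U')\le w_t$. Consequently
$$f(\hat S,\mathbf r)-f(S_i,\mathbf r)\le\Delta_i+3kw_t\le6kw_t.$$
Adding the bound from Step 2 completes the proof. $\square$

*Proof of Theorem 3.* Write $E=e^{\gamma R}$, so that $R\le e^{R/2}\le E\le\kappa_\mu^{-\gamma}$. If $p=1/3$, then $T\le9\beta^2RE$, and the trivial bound $kRT$ suffices. Assume $p=\beta\sqrt{RE/T}<1/3$, and work on the event of Lemma 1 with $L=\gamma R+4$.

Since $e^{-L}\beta^{-2}\le1/R$, Lemma 1(b) gives $\sum_t\min\{1,w_t^2\}\le CE\beta^2\Gamma$. By Cauchy–Schwarz,
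$$\sum_t\min\{1,w_t\}\le C\beta\sqrt{\Gamma TE}.$$
A round that is neither deceptive nor a probe round has regret at most $9k^2R\min\{1,w_t\}$. This follows from Lemma 7 if $3kw_t<1$, and from $reg_t\le kR$ otherwise. Such rounds contribute at most $Ck^2R\beta\sqrt{\Gamma TE}$.

In a deceptive round, $J(u,v)\ge\mu(L)-\mu(L-1)\ge c/E$, so $\mathbb E_tJ_t\ge cp/E$. By Lemma 1(c) and (d), the number of deceptive or probe rounds is at most
$$\frac{CR\beta^2E}p+2pT+\Gamma\le C\beta\sqrt{RTE},$$
where we used $\Gamma\le\beta^2\le\beta\sqrt T$. Each of these rounds costs at most $kR$. Adding the two contributions proves the theorem. $\square$

### C.3 PROOF OF THEOREM 4

Write $\gamma=\gamma(\mathcal S)$. Let $\rho,H,S,S'$ attain the maximum in Definition 1, with $|S\cap H|>|S'\cap H|$. Divide time into $d-1$ blocks of $n=\lfloor T/(d-1)\rfloor$ rounds, and use zero contexts in any remaining rounds. In block $m$, arm $i$ has context $\rho_i\mathbf e_d+\mathbb 1\{i\in H\}\mathbf e_m$. Set
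$$\theta_*=(\eta s_1,\dots,\eta s_{d-1},R-1),\qquad\eta=\min\Big\{\frac12,\frac{e^{\gamma R/2}}{6\sqrt{kn}}\Big\},$$
where the $s_m$ are independent uniform signs. The contexts lie in $[0,1]^d$ and the scores lie in $[-\frac12,R-\frac12]$, so Assumption 1 holds.

Fix all signs except $s_m$. This sign affects only those duels in block $m$ that compare an arm in $H$ with an arm outside $H$. For such a duel, the two possible score differences are $2\eta$ apart, and both are at least $\gamma(R-1)-\eta\ge\gamma R-2$. Since $\dot\mu(a)\le e^{-a}$, (8) and the chain rule bound the divergence between the two laws by
$$2kn\eta^2e^{2-\gamma R}\le e^2/18<1/2.$$

Let $\mathbf r^\pm=(R-1)\rho\pm\eta\mathbf 1_H$ be the two possible score vectors in block $m$. Both $S$ and $S'$ are $\rho$-optimal. Hence every super arm $S''$ satisfies
$$\big[f(S,\mathbf r^+)-f(S'',\mathbf r^+)\big]+\big[f(S',\mathbf r^-)-f(S'',\mathbf r^-)\big]\ge\eta\big(|S\cap H|-|S'\cap H|\big)\ge\eta.$$
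For any sequence of actions, the regrets in block $m$ under the two signs therefore sum to at least $n\eta$. By (9), the expected total regret is at least $(d-1)n\eta/4\ge T\eta/8$. The theorem follows from $n\le2T/d$ and $e^{\gamma R}\ge\kappa_\mu^{-\gamma}/4$. $\square$

## D DISCUSSION OF NONLINEAR SCORE FUNCTIONS

The explicit bounds in Theorems 1 and 3 use the dimension and the choice of $\lambda$ only through (2). Suppose that $r^*(\mathbf x)=\theta_*^\top\phi(\mathbf x)$ on all presented contexts, for a known feature map $\phi$ and $\|\theta_*\|_2\le B$. The analysis of the neural algorithm NCDB in [CDB] starts from such a representation, with $\phi$ the normalized gradient of a wide network at initialization (Zhou et al., 2020).

Fix any $\lambda>0$, and let $\widetilde d\ge1$ be a known upper bound on the effective dimension
$$\log\det\Big(\mathbf I+\frac1\lambda\sum_{t\le T}\sum_{i<j}\big(\phi(\mathbf x_{t,i})-\phi(\mathbf x_{t,j})\big)\big(\phi(\mathbf x_{t,i})-\phi(\mathbf x_{t,j})\big)^\top\Big).$$
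This is the quantity used in [CDB], where our $\lambda$ is written $\lambda/\kappa_\mu$. Each unordered pair is listed at most twice per round, and $\omega^2|\xi|\le1/64$. Hence (2) holds with $\Gamma=\widetilde d+\log(4/\delta)$.

Run MatCDB on the features $\phi(\mathbf x)$ with $\beta^2=\lambda B^2+\Gamma$. On every matroid, Theorem 1 gives, with probability at least $1-\delta$,
$$Reg_T=\widetilde O\Big(\big(\sqrt{\widetilde d}+B\sqrt\lambda\big)\sqrt{Tk\widetilde d}+k\big(\widetilde d+\lambda B^2\big)\Big).$$
In the same notation, the bound for NCDB is $\widetilde O\big((\kappa_\mu^{-1}\sqrt{\widetilde d}+B\sqrt\lambda)\sqrt{Tk\widetilde d}\big)$. The factor $1/\kappa_\mu$ is thus removed in the neural setting as well.
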